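# A SHORT PROOF OF CONSISTENCY FOR WASSERSTEIN DISTRIBUTIONALLY ROBUST MINIMAX REGRET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust minimax regret optimization (WDRO-MRO) selects the predictor whose largest excess risk over a Wasserstein ball is smallest. We give an elementary proof of its consistency theorem. One inequality places the worst-case expectation between two ordinary expectations, and the strong law of large numbers and compactness finish the argument. The proof gives almost sure convergence for every positive radius sequence tending to zero. It needs no duality, concentration bound, moment condition, convexity, or continuity in the data. Convergence in the sup-norm does require the limiting minimizer to be unique. The original proof also invokes uniqueness, and we show that the printed statement is false without it. We also prove the accompanying finite-sample bound at small radii, for Lipschitz regret. At general radii that bound is false, and we replace it by one with a sharp constant.

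## 1 Introduction

Multimodal predictors face distribution shifts that affect different modalities by different amounts. Anonymous (n.d.), called *the source* below, models such shifts by a modality-weighted Wasserstein ball $B$ around the empirical distribution and studies

$$\min_{f\in\mathcal F}\ \sup_{Q\in B}\Big(\mathbb E_Q[\ell(z,f(z))]-\inf_{g\in\mathcal F}\mathbb E_Q[\ell(z,g(z))]\Big).$$

The source has two theorems, and we take the first, its Theorem 3.1, as the main one. It asserts that, for a compact class $\mathcal F$ and radius $\rho=\rho_0N^{-p/2}$, the sup-norm distance between the empirical and population solutions tends to zero in probability. Its Theorem 3.2 is a finite-sample bound.

The source argues through convergence rates for empirical measures, Hausdorff convergence of balls, a sensitivity lemma based on duality, and Rademacher bounds. The standard proof for worst-case *risk* (Mohajerin Esfahani & Kuhn, 2018) also passes through the Wasserstein distance between the empirical and true distributions. Our proof never estimates that distance. It compares each ball only with its own center, so that the random quantities left to control are averages of bounded i.i.d. variables.

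The contributions are as follows.

- **Consistency.** Theorem 3.1 proves, under the source's printed hypotheses, that both solutions approach the same set of limiting minimizers. If that set is a single point, the source's conclusion follows, almost surely. The whole proof is in Appendices B.1 and C.1.
- **Finite samples.** Theorem 3.2 derives the source's finite-sample inequality in two lines at small radii, and gives a replacement at general radii.
- **Limits.** We do not prove the two statements exactly as printed, because they are false in that form. Propositions 3.1 and 3.2 give counterexamples on finite spaces.

Appendix A discusses earlier work and the origin of each ingredient.

## 2 Problem Formulation and Preliminaries

Let $z_1,z_2,\dots$ be i.i.d. with law $P_0$ on $\mathcal Z$, and let $\hat P_N=\frac1N\sum_{i\le N}\delta_{z_i}$. Write $\ell_f(z)=\ell(z,f(z))$, and let $\|\cdot\|_\infty$ be the sup-norm.

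**Definition 2.1 (Ambiguity Set).** For a cost $c$, let $T_c(P,Q)$ be the infimum of $\mathbb E\,c(X,Y)$ over couplings with $X\sim P$ and $Y\sim Q$. The ball with budget $r>0$ is $B_r(P)=\{Q:T_c(P,Q)\le r\}$.

A Wasserstein radius $\rho$ corresponds to $r=\rho^p$, or to $r=\rho$ if $W_p$ is defined without the $p$-th root. In either convention, the radius $\rho_0N^{-p/2}$ with $\rho_0>0$ gives positive budgets tending to zero.

**Definition 2.2 (Risk, Regret, and Limiting Problem).** Put

$$R_Q(f)=\mathbb E_Q\ell_f,\qquad \mathrm{Regret}_Q(f)=R_Q(f)-\inf_{g\in\mathcal F}R_Q(g),\qquad \Phi_{P,r}(f)=\sup_{Q\in B_r(P)}\mathrm{Regret}_Q(f).$$

The limiting objective is $\Phi_*=\lim_{r\downarrow0}\Phi_{P_0,r}$, which exists by monotonicity. Its set of minimizers is $\mathcal F_*$.

**Assumption 2.1 (Space and cost).** $\mathcal Z$ is Polish. The cost $c:\mathcal Z^2\to[0,\infty]$ is lower semicontinuous, and $c(z,z)=0$.

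**Assumption 2.2 (Loss).** Each $\ell_f$ is Borel with values in $[0,M]$, and $\ell(z,\cdot)$ is $L_\ell$-Lipschitz on the range of the predictions.

**Assumption 2.3 (Model class).** $\mathcal F$ is nonempty and compact in the sup-norm.

These are the hypotheses of the source's Theorem 3.1 with convexity removed. They cover its multimodal costs $\sum_k\alpha_kd_k(z_k,z_k')$ and $\sum_k\alpha_k\|z_k-z_k'\|_p^p$ for all weights $\alpha_k\ge0$. Since $\|\ell_f-\ell_g\|_\infty\le L_\ell\|f-g\|_\infty$, every objective in Definition 2.2 is $L_\ell$-Lipschitz in $f$ and attains its minimum.

## 3 Theoretical Analysis

Section 3.1 states the basic inequality, Section 3.2 its statistical consequences, and Section 3.3 the counterexamples. The proofs are in Appendices B to D.

### 3.1 Basic Optimization Properties

For a bounded Borel function $h$ and $\eta>0$, define the local supremum

$$h^\eta(z)=\sup\{h(y):c(z,y)<\eta\}.$$

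**Lemma 3.1 (Two-Sided Bound).** *Under Assumption 2.1, for every distribution $P$ and all $r,\eta>0$,*

$$\mathbb E_Ph^r\ \le\ \sup_{Q\in B_r(P)}\mathbb E_Qh\ \le\ \mathbb E_Ph^\eta+2\|h\|_\infty\,\frac r\eta .$$

In words, the adversary can move every point at a cost below $r$, but can move at most mass $r/\eta$ at a cost of $\eta$ or more.

### 3.2 Statistical Properties

**Theorem 3.1 (Consistency).** *Let Assumptions 2.1–2.3 hold, and let $0<r_N\to0$. Let $\hat f_N$ minimize $\Phi_{\hat P_N,r_N}$, and let $f_{0,N}$ minimize $\Phi_{P_0,r_N}$. Almost surely, for all choices of these minimizers:*

1. *Both objectives converge to $\Phi_*$ uniformly on $\mathcal F$.*
2. *The sup-norm distances from $\hat f_N$ and from $f_{0,N}$ to $\mathcal F_*$ tend to zero.*
3. *If $\mathcal F_*=\{f_0\}$, then $\|\hat f_N-f_0\|_\infty\to0$ and $\|\hat f_N-f_{0,N}\|_\infty\to0$.*

Part 3 implies the source's convergence in probability, whether its $f_0$ is read as the population solution at the current radius or as the limit of those solutions. The source's proof obtains uniqueness from strict convexity. The following corollary makes that step precise.

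**Corollary 3.1 (Strictly Convex Losses).** *Suppose also that $\mathcal F$ is convex, that each $\ell(z,\cdot)$ is strictly convex, and that $\ell_f(y_n)\to\ell_f(z)$ whenever $f\in\mathcal F$ and $c(z,y_n)\to0$. Then $\mathcal F_*$ is the set of minimizers of $R_{P_0}$, and its elements agree $P_0$-almost everywhere. Hence part 3 applies whenever predictors that agree $P_0$-almost everywhere are equal.*

The source's Theorem 3.2 asserts that, with probability at least $1-\delta$,

$$\Phi_{P_0,r}(\hat f_N)\le\min_{\mathcal F}\Phi_{P_0,r}+L\,W_p(\hat P_N,P_0)+2\mathcal R_N+\sqrt{2\log(2/\delta)/N}.\tag{1}$$

Here $\mathcal R_N=\mathbb E\sup_f\frac1N\sum_i\sigma_i\ell_f(z_i)\ge0$, with independent uniform signs $\sigma_i$. The source's Appendix H.2 introduces $L$ through the following property.

**Assumption 3.1 (Lipschitz regret).** The cost is $c=d^p$ for a pseudometric $d$ and $1\le p<\infty$, and $W_p=T_c^{1/p}$. For some $L>0$ and all $f,Q,Q'$,

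$$|\mathrm{Regret}_Q(f)-\mathrm{Regret}_{Q'}(f)|\le L\,W_p(Q,Q').$$

We take this as the definition of $L$. The source's value $L_\ell\sum_k\alpha_k$ cannot serve in general: scaling the weights toward zero shrinks the right side and leaves the left side unchanged.

**Theorem 3.2 (Finite-Sample Guarantees).** *Let Assumptions 2.1–2.3 and 3.1 hold. Let $r=\rho^p$, let $\hat f_N$ minimize $\Phi_{\hat P_N,r}$, and put $W=W_p(\hat P_N,P_0)$.*

*(a) For every sample, $\Phi_{P_0,r}(\hat f_N)\le LW+2L\rho$. In particular, (1) holds for every sample if $\rho=\rho_0N^{-p/2}$ and $2L^2\rho_0^2\le N^{p-1}\log(2/\delta)$.*

*(b) Suppose that $p=1$, or that $\mathcal Z$ is convex and $d$ is induced by a seminorm. Then, for every radius and every sample,*

$$\Phi_{P_0,r}(\hat f_N)\le\min_{\mathcal F}\Phi_{P_0,r}+2LW.$$

For $p>1$, the condition in (a) holds for all large $N$, uniformly in $\delta\in(0,1)$.

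### 3.3 Necessity of the Qualifications

**Proposition 3.1 (Uniqueness Cannot Be Dropped).** *There is an instance of Assumptions 2.1–2.3, with four points, squared loss and convex $\mathcal F$, such that*

$$\mathbb P\big(\|\hat f_N-f_{0,N}\|_\infty>1/3\big)\to1$$

*for all choices of minimizers whenever $0<r_N=o(1/N)$. This includes the source's radius with $p=3$, in either convention.*

**Proposition 3.2 (The Factor Two Is Sharp).** *Let $\kappa\in[1,2)$ and $\delta\in(0,1)$. There are instances of Assumptions 2.1–2.3 and 3.1 in which (1) fails with probability arbitrarily close to one, even with $L$ replaced by $\kappa L$. They have finite $\mathcal Z$, convex $\mathcal F$, affine loss, and $p=M=1$.*

**Remark 3.1 (Regret duality).** We do not use the duality formula in the source's Proposition 3.4, and it fails in general. Take $\mathcal Z=\{0,1\}$ with the discrete cost, uniform $\hat P_N$, $\ell(z,v)=v$, and $\mathcal F=\{(\theta,1-\theta):0\le\theta\le1\}$. The predictor $(\frac12,\frac12)$ has regret $|Q(0)-\frac12|$, so its worst-case regret is positive. The proposed dual objective equals $0$ at $\lambda=0$.

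## 4 Application: Logistic Regression

Let $z=(x,y)$, where $x=(x_1,\dots,x_K)$ lies in a compact Euclidean set and $y=\pm1$. Take $f_w(z)=w^\top x$ with $w$ in a compact convex set, and $\ell(z,v)=\log(1+e^{-yv})$. Let the cost be $\sum_k\alpha_k\|x_k-x_k'\|_p^p$ when the labels agree and $\infty$ otherwise, with all $\alpha_k>0$.

The hypotheses of Corollary 3.1 hold. If $\mathbb E_{P_0}[xx^\top]$ is nonsingular, predictors that agree almost everywhere are equal. The estimator then converges almost surely to the population logistic fit over this class, for any such weights and any positive radii tending to zero.

## 5 Conclusion and Future Work

Consistency of WDRO-MRO follows from a two-sided bound by local suprema, the strong law, and compactness. Sup-norm convergence needs uniqueness in the limit, which strict convexity of the loss alone does not supply. When $\mathcal F_*$ has several elements, we have not determined which radius sequences make the empirical and population problems select the same one.

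## References

Alekh Agarwal and Tong Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

Anonymous. Wasserstein distributionally robust minimax regret optimization for multimodal machine learning. Manuscript under double-blind review, n.d.

Lukas-Benedikt Fiechtner and Jose Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796, 2025.

Alexander Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

Justin Khim and Po-Ling Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.

Daniel Kuhn, Soroosh Shafiee, and Wolfram Wiesemann. Distributionally robust optimization. *Acta Numerica*, 34:579–804, 2025.

Jaeho Lee and Maxim Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

Peyman Mohajerin Esfahani and Daniel Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, 171:115–166, 2018.

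Sloan Nietert and Daniel Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

Alois Pichler and Huifu Xu. Quantitative stability analysis for minimax distributionally robust risk optimization. Optimization Online, 2017.

Muni Sreenivas Pydi and Varun Jog. The many faces of adversarial risk. arXiv:2201.08956, 2022.

Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

Luhao Zhang, Jincheng Yang, and Rui Gao. A short and general duality proof for Wasserstein distributionally robust optimization. *Operations Research*, 73(4):2146–2155, 2025.

## A Related Work

### A.1 Distributionally Robust Optimization

The closest earlier proof is that of Mohajerin Esfahani & Kuhn (2018, Theorem 3.6). It treats worst-case risk for upper semicontinuous losses, which may be unbounded. It assumes light tails and chooses the radius so that the ball eventually contains $P_0$. From it we borrow the device of approximating the integrand from above and letting $N\to\infty$ before removing the approximation. The lower bound in Lemma 3.1 replaces the requirement that the ball contain $P_0$, which can fail at the source's radius. Kuhn et al. (2025, §10.2.1) survey further consistency results for worst-case risk, including one that avoids concentration bounds.

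We do not claim Lemma 3.1 as new. Its upper bound is Markov's inequality. Its lower bound is the known fact that Wasserstein robust risk dominates adversarial risk (Khim & Loh, 2018, Appendix F). Pydi & Jog (2022) and Zhang et al. (2025, §5.1) study the corresponding $\infty$-Wasserstein identity and its measurability. The passage from the strong law to convergence of minimizers follows the classical scheme of Wald (1949). Our contribution is to observe that these tools suffice for the source's theorem.

Theorem 3.2(b) rests on the stability of balls under a change of center. Pichler & Xu (2017) prove this for a family of metrics that includes $W_1$.

### A.2 Minimax Regret Optimization

Agarwal & Zhang (2022) and Fiechtner & Blanchet (2025) write worst-case regret as a supremum of worst-case expectations of loss differences, as we do in Appendix C.1. The latter also show that, for smooth losses and a fixed center, solutions approach the risk minimizers as the radius vanishes. The comparison behind Theorem 3.2(a) is the regret analogue of Lee & Raginsky (2018, Proposition 1). Nietert & Kuhn (2026) use a similar comparison for least squares.

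## B Proofs of Section 3.1 (Basic Optimization Properties)

### B.1 Proof of Lemma 3.1 (Two-Sided Bound)

*Proof.* Suppose first that $c$ is continuous, as the source's multimodal costs are. Then $h^\eta$ is Borel, because $\{h^\eta>q\}=\bigcup_{y:\,h(y)>q}\{z:c(z,y)<\eta\}$ is open.

**Upper bound.** Considering the cases $c(z,y)<\eta$ and $c(z,y)\ge\eta$ separately gives

$$h(y)\le h^\eta(z)+2\|h\|_\infty\,c(z,y)/\eta .$$

Integrate against a coupling of $P$ and $Q$, and take the infimum over couplings.

**Lower bound.** Fix $\varepsilon>0$. Choose a sequence $(y_j,h(y_j))$ dense in the graph of $h$, which is separable as a subset of $\mathcal Z\times\mathbb R$. For each $z$, the conditions

$$c(z,y)<r,\qquad h(y)>h^r(z)-\varepsilon\tag{2}$$

define a nonempty relatively open subset of the graph. Let $Y(z)$ be the first $y_j$ that satisfies them. The map $Y$ is Borel. By (2), its law $Q$ under $P$ lies in $B_r(P)$ and satisfies $\mathbb E_Qh\ge\mathbb E_Ph^r-\varepsilon$. Let $\varepsilon\downarrow0$.

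**Discontinuous costs.** Only measurability changes. We use the following standard fact (Kechris, 1995, Theorems 18.1 and 21.10). If $A\subset\mathcal Z^2$ is Borel, its first projection is universally measurable, and on that projection there is a universally measurable map whose graph lies in $A$.

The set $\{h^\eta>q\}$ is the projection of $\{(z,y):c(z,y)<\eta,\ h(y)>q\}$, so $h^\eta$ is universally measurable. For $\eta=r$ and rational $q$, let $Y_q$ be the corresponding map. Set $Y(z)=Y_q(z)$, where $q$ is the first rational in $(h^r(z)-\varepsilon,h^r(z))$ in a fixed enumeration. This map satisfies (2), and both bounds follow as before. ∎

## C Proofs of Section 3.2 (Statistical Properties)

### C.1 Proof of Theorem 3.1 (Consistency)

*Proof.* Let $P_N$ be either the sequence $\hat P_N$ or the constant sequence $P_0$. Exchanging two suprema gives

$$\Phi_{P_N,r_N}(f)=\sup_{g\in\mathcal F}V_N(f,g),\qquad V_N(f,g)=\sup_{Q\in B_{r_N}(P_N)}\mathbb E_Q[\ell_f-\ell_g].$$

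**One pair.** Fix $f,g$ and put $h=\ell_f-\ell_g$. As $\eta\downarrow0$, the functions $h^\eta$ decrease to a function $h^0$. For every integer $k\ge1$, Lemma 3.1 gives

$$\mathbb E_{P_N}h^0\ \le\ V_N(f,g)\ \le\ \mathbb E_{P_N}h^{1/k}+2Mk\,r_N .$$

Let $N\to\infty$ using the strong law, and then let $k\to\infty$ using bounded convergence. Almost surely,

$$V_N(f,g)\to V(f,g):=\mathbb E_{P_0}h^0.$$

**All pairs.** Almost surely this holds for all $f,g$ in a fixed countable dense subset of $\mathcal F$. Both $V_N$ and $V$ are $L_\ell$-Lipschitz in each argument, because suprema, limits and expectations preserve Lipschitz bounds. By compactness, the dense subset contains a finite $\varepsilon$-net. Hence $\limsup_N\sup_{f,g}|V_N-V|\le4L_\ell\varepsilon$ for every $\varepsilon>0$.

Taking the supremum over $g$ shows that both objectives converge uniformly to $\sup_gV(\cdot,g)$. The choice $P_N=P_0$ identifies this limit as $\Phi_*$. This proves part 1.

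**Minimizers.** Let $f_N$ minimize $\Phi_{P_N,r_N}$, and let $f$ be a cluster point of $(f_N)$. Passing to the limit in $\Phi_{P_N,r_N}(f_N)\le\Phi_{P_N,r_N}(g)$ gives $\Phi_*(f)\le\Phi_*(g)$ for every $g$. So all cluster points lie in $\mathcal F_*$. Compactness gives part 2, and part 3 follows from part 2. ∎

### C.2 Proof of Corollary 3.1 (Strictly Convex Losses)

*Proof.* The continuity hypothesis gives $h^0=h$ in Appendix C.1, so $\Phi_*=\mathrm{Regret}_{P_0}$. If two minimizers differed on a set of positive $P_0$-measure, their midpoint would have strictly smaller risk. ∎

### C.3 Proof of Theorem 3.2 (Finite-Sample Guarantees)

*Proof.* We omit the subscript $r$.

**Part (a).** Assumption 3.1 gives $\mathrm{Regret}_P\le\Phi_P\le\mathrm{Regret}_P+L\rho$ for every $P$. Comparing $\hat f_N$ with an empirical risk minimizer yields $\mathrm{Regret}_{\hat P_N}(\hat f_N)\le\min\Phi_{\hat P_N}\le L\rho$. Therefore

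$$\Phi_{P_0}(\hat f_N)\le\mathrm{Regret}_{P_0}(\hat f_N)+L\rho\le\mathrm{Regret}_{\hat P_N}(\hat f_N)+LW+L\rho\le LW+2L\rho .$$

The stated condition on $N$ says that $2L\rho\le\sqrt{2\log(2/\delta)/N}$. The remaining terms of (1) are nonnegative.

**Part (b).** We may assume $W<\infty$. Let $(P,P')$ be $(P_0,\hat P_N)$ in either order, and let $Q\in B_r(P)$. We find $Q'\in B_r(P')$ with $W_p(Q,Q')\le W$.

By the triangle inequality, $D:=W_p(P',Q)\le\rho+W$. If $D\le\rho$, take $Q'=Q$. Otherwise put $t=\rho/D$. For $p=1$, take $Q'=(1-t)P'+tQ$. In the convex case, take the law of $(1-t)X+tY$, where $(X,Y)$ is an optimal coupling of $P'$ and $Q$. In both cases

$$W_p(P',Q')\le tD=\rho,\qquad W_p(Q',Q)\le(1-t)D\le W.$$

Hence $|\Phi_{P_0}-\Phi_{\hat P_N}|\le LW$ on $\mathcal F$, and

$$\Phi_{P_0}(\hat f_N)\le\min\Phi_{\hat P_N}+LW\le\min\Phi_{P_0}+2LW.\qquad∎$$

## D Proofs of Section 3.3 (Necessity of the Qualifications)

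### D.1 Proof of Proposition 3.1 (Uniqueness Cannot Be Dropped)

*Proof.* **The instance.** Let $\mathcal Z=\{+,-,U,B\}$ with cost $\mathbf 1\{z\ne z'\}$, so that $T_c$ is total variation distance. Let $P_0$ be uniform on $\{+,-,U\}$. Take $\ell(z,v)=(v-y_z)^2$, with $y_+=y_B=1$ and $y_-=y_U=-1$.

Identify $(a,u,b)$ with the predictor $f(\pm)=a$, $f(U)=u$, $f(B)=b$, and set

$$\mathcal F=\big\{(a,u,b):u,b\in[0,1],\ |a|\le\sqrt{u(1-b)}\big\}.$$

This set is compact, and it is convex because the geometric mean is concave. Losses lie in $[0,4]$. With $e=(0,0,1)$, $s=Q(+)+Q(-)$ and $m=Q(+)-Q(-)$, we have

$$R_Q(f)-R_Q(e)=sa^2-2ma+Q(U)(u^2+2u)+Q(B)(1-b)^2.\tag{3}$$

**Population solutions.** For $r\le1/6$, every $Q\in B_r(P_0)$ has $s\ge1/2$ and $|m|\le2r$. So (3) is at least $-m^2/s\ge-8r^2$, and $\Phi_{P_0,r}(e)\le8r^2$. The choice $Q=(1-r)P_0+r\delta_B$ gives $\Phi_{P_0,r}(f)\ge r(1-b)^2$. Every population solution therefore satisfies $(1-b)^2\le8r_N\to0$.

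**Empirical solutions.** Within the ball, each risk differs from its value at the center by at most $4r_N$. Comparison with an empirical risk minimizer gives $\mathrm{Regret}_{\hat P_N}(\hat f_N)\le8r_N$.

Now take $Q=\hat P_N$, so that $Q(U)=1-s$ and $Q(B)=0$. If $b\ge1/2$, then $u\ge2a^2$, and (3) is at least $-m^2/(4-3s)$. At the point $(m,m^2,0)\in\mathcal F$, it equals $-sm^2+(1-s)m^4$. So every $f$ with $b\ge1/2$ satisfies

$$\mathrm{Regret}_{\hat P_N}(f)\ge m^2\Big[s-\frac1{4-3s}-(1-s)m^2\Big].$$

The bracket tends to $1/6$ almost surely, and $\sqrt N\,m$ converges in law to $\mathcal N(0,2/3)$. Since $Nr_N\to0$, the right side exceeds $8r_N$ with probability tending to one. On that event $\hat f_N(B)<1/2$, whereas $f_{0,N}(B)\to1$. ∎

### D.2 Proof of Proposition 3.2 (The Factor Two Is Sharp)

*Proof.* **Parameters.** For $\eta\in(0,1/8)$, put

$$\gamma=2\eta(1-\eta),\qquad\Gamma=\frac{\gamma}{(1+\eta)(1+\gamma)}.$$

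Since $\Gamma/\eta\to2$ as $\eta\to0$, we can fix $\eta$ and then $N$ so that

$$\Gamma>\kappa\eta+\sqrt{2\log(2/\delta)/N}.\tag{4}$$

Next fix $\tau>0$ so small that each of the numbers

$$\tau+\gamma,\qquad\frac{1+\gamma}{1+2\eta},\qquad1-\frac{(1-\gamma)\eta}{2N}$$

is at most $1-\tau$. The integers $k$ and $n$ will be taken large. Set $\rho=r=1$.

**The instance.** The space consists of base points $x\in\{1,\dots,n\}$ and targets $(S,j)$, where $S$ is an $N$-element set of base points and $0\le j\le k$. Distinct base points are at distance $\eta$, distinct targets are at distance $2$, and

$$d(x,(S,j))=\begin{cases}1+\eta,&x\notin S,\\ 1,&x\in S,\ j\ge1,\\ 1+2\eta,&x\in S,\ j=0.\end{cases}$$

These values lie in $[1,2]$, and for a fixed target they differ by at most $\eta$. So $d$ is a metric. Let $P_0$ be uniform on the base points. Let $\mathcal F$ be the convex hull of the following generators: the zero function, the indicators $\mathbf 1_t$ of the targets, and the functions

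$$f_S=\tau\sum_{j=1}^k\mathbf 1_{(S,j)}-\gamma\,\mathbf 1_{(S,0)}.$$

Take $\ell(z,v)=(1-v)/(1+\gamma)$, which lies in $[0,1]$ on the prediction range $[-\gamma,1]$.

Loss differences vanish on the base and are at most $1$ in absolute value, so they are $1$-Lipschitz. Thus Assumption 3.1 holds with $L=1$. (The source's formula gives the smaller value $1/(1+\gamma)$, so the example refutes (1) for that value too.) Moreover $\mathcal R_N=0$ and $W\le\eta$. Write

$$\Psi_P(f)=(1+\gamma)\Phi_{P,1}(f)=\max_g\sup_{Q\in B_1(P)}\mathbb E_Q[g-f],$$

where $g$ ranges over the generators. With probability at least $1-N^2/n$, the sample consists of $N$ distinct points. We work on this event and call their set $S$.

**The empirical value is at most $1-\tau$.** For $Q\in B_1(\hat P_N)$, we bound $\mathbb E_Q[g-f_S]$ for each generator $g$.

- If $g$ is zero or some $f_{S'}$, then $g-f_S\le\tau+\gamma$.
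- If $g=\mathbf 1_{(S,j)}$ with $j\ge1$, then $g-f_S\le1-\tau$.
- If $g=\mathbf 1_t$ with $t=(S,0)$, then $g-f_S\le(1+\gamma)\mathbf 1_t$ and $Q(t)\le1/(1+2\eta)$.
- If $g=\mathbf 1_t$ with $t=(S',j)$ and $S'\ne S$, then $W_1(\hat P_N,\delta_t)\ge1+\eta/N$, while $W_1(Q,\delta_t)\le2(1-Q(t))$. So $1-Q(t)\ge\eta/(2N)$, and the expectation is at most $Q(t)+\gamma(1-Q(t))\le1-(1-\gamma)\eta/(2N)$.

By the choice of $\tau$, we get $\Psi_{\hat P_N}(\hat f_N)\le\Psi_{\hat P_N}(f_S)\le1-\tau$.

**The estimator is close to $f_S$.** Write $\hat f_N$ as a convex combination of the generators, with weight $\theta$ on $f_S$. The ball contains $\delta_{(S,j)}$ for each $j\ge1$, and $\sum_{j\ge1}\hat f_N(S,j)\le\theta k\tau+1$. Averaging over $j$ gives $\Psi_{\hat P_N}(\hat f_N)\ge1-\theta\tau-1/k$. Hence $\theta\ge1-1/(k\tau)$.

**Population regret.** For $t=(S,0)$, we have $1-\hat f_N(t)\ge\theta(1+\gamma)$ and $W_1(P_0,\delta_t)=1+\eta+\eta N/n$. Taking for $Q$ the mixture of $P_0$ and $\delta_t$ that uses the whole budget gives

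$$\Psi_{P_0}(\hat f_N)\ge\frac{\theta(1+\gamma)}{1+\eta+\eta N/n}.$$

On the other hand, all but $N$ base points are at distance $1+\eta$ from any given target. So no $Q\in B_1(P_0)$ gives a target mass above $1/(1+\eta)+N/n$. The remaining generators are bounded above by $\tau\le1/2$. Hence $\Psi_{P_0}(0)\le1/(1+\eta)+N/n$.

It follows that $\Phi_{P_0,1}(\hat f_N)-\min\Phi_{P_0,1}$ is bounded below by a deterministic quantity that tends to $\Gamma$ as $k,n\to\infty$. By (4), for large $k$ and $n$, inequality (1) with $\kappa L$ in place of $L$ fails with probability at least $1-N^2/n$. ∎
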